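# The False Discovery Rate of Fixed Sequence Testing with a Data-Driven Order under Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** When no testing order is given in advance, $t$-tests are often arranged by their sums of squares and then carried out in a fixed sequence. This device preserves the familywise error rate for every covariance matrix. We ask whether it also preserves the false discovery rate (FDR) of the procedures that Lynch, Guo, Sarkar and Finner designed for arbitrary dependence. It does not. For the procedure that stops at the first acceptance, the supremum of $\mathrm{FDR}/\alpha$ over levels and normal models is $1+\kappa$ for one-sided tests and $1+\kappa/2$ for two-sided tests, where $\kappa=1.1996\ldots$ solves $\kappa\tanh\kappa=1$. If only the $M$ leading variables are tested, the supremum grows like $\log M$. If $k$ acceptances are allowed among many one-sided tests, it is $1+\{\log k+O(1)\}/k$. We then restore control by computing each critical value from an explicit lower bound on the rank. The resulting procedure controls the FDR for every sample size and every unknown covariance matrix, and it uniformly improves the procedures of Kropf and Läuter and of Hommel and Kropf.

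AMS subject classifications: Primary 62J15; secondary 62H15.

KEY WORDS: Arbitrary covariance, data-driven ordering, false discovery rate, fixed sequence, independent filtering, $t$-tests.

## 1 Introduction

Fixed sequence testing needs an order, and in fields such as gene expression analysis the order usually has to come from the data. Kropf and Läuter (2002) proposed sorting the variables by their sums of squares and performing $t$-tests at level $\alpha$ until one is not significant. Hommel and Kropf (2005) test at level $\alpha/k$ until the $k$th acceptance. For normal data, both procedures control the familywise error rate (FWER) whatever the covariance matrix may be; see also Westfall et al. (2004). The same statistic is widely used to discard variables before testing (Bourgon et al., 2010).

Less is known for the false discovery rate (FDR). Lynch et al. (2017) showed that, for a prespecified order, the critical constants may grow along the sequence while the FDR stays controlled under arbitrary dependence. They justified the sum of squares order for independent variables, and also used it for correlated simulated data and for a microarray study. Farcomeni and Finos (2013) allow a data-driven order and give a modification for dependence, but use one critical value for all ranks. The cross-weighting of Ignatiadis and Huber (2021) needs independent groups of hypotheses, and the invariance methods of Ignatiadis and Roquain (2026) need independent variables. Grandhi et al. (2026) extend the procedures of Lynch et al. for a prespecified order. Under arbitrary dependence their random critical values carry a correction that rises to the harmonic factor of Benjamini and Yekutieli (2001).

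We thus have an order that is safe for the FWER under any covariance, and constants that are safe for the FDR under any dependence. Can the two be used together? The FWER depends only on the order of the true null hypotheses among themselves, which is independent of each null $p$-value. The FDR constants also depend on how many false null hypotheses come first, and that number can depend on the $p$-value being tested.

We determine the resulting loss of control. Among $m$ hypotheses, the standard inequality for random critical values bounds the inflation by a factor of order $\log m$. For the conventional procedure, the sharp factor turns out to be about $2.2$ for one-sided tests and about $1.6$ for two-sided tests. By contrast, the Benjamini–Hochberg procedure has no such universal constant under Gaussian dependence (Lei, 2026). The harmonic factor does become sharp if the variables are first screened by their sums of squares. Allowing many acceptances removes nearly all of the inflation, and there is none in the model simulated by Lynch et al.

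We also give a remedy. For one-sided tests, no fixed enlargement of the Kropf–Läuter critical values controls the FDR. A data-dependent enlargement does. It counts only those predecessors of a hypothesis that would stay ahead of it if its $t$-statistic were made more extreme by a rotation. The method requires no knowledge of the covariance matrix, no randomization and no relation between the sample size and $m$.

Section 2 sets up the model and the rotation. Section 3 treats procedures that stop at the first acceptance, and Section 4 those that allow more. Section 5 presents the new procedure and Section 6 concludes. Proofs not given in the text are in the Appendix.

## 2 Preliminaries

Let $X$ be an $n\times m$ matrix, $n\ge2$, with independent $N_m(\mu,\Sigma)$ rows, where $\Sigma$ is positive definite and unknown. Write its columns as
$$X_j=\delta_je+W_j,\qquad e=n^{-1/2}(1,\dots,1)^T,\qquad \delta_j=\sqrt n\,\mu_j .$$
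The hypothesis $H_j:\mu_j=0$ has the $t$-test $p$-value $P_j$. Either all tests are one-sided, against $\mu_j>0$, or all are two-sided. Put $Y_j=\|X_j\|^2$, and call $U_j=1+\#\{j':Y_{j'}>Y_j\}$ the *rank* of $H_j$. Ties have probability zero. The two-sample problem with a common covariance matrix, ordered by total sums of squares, reduces to this one with $n=n_1+n_2-1$ after the grand mean is projected out.

Let $m_0$ hypotheses be true and $m_1=m-m_0$ false. Let $i_1,\dots,i_{m_0}$ be the indices of the true ones in order of rank; terms involving $i_l$ with $l>m_0$ are omitted throughout. If $V$ of the $R$ rejected hypotheses are true, put $Q=V/\max(R,1)$, so that $\mathrm{FDR}=\mathbb EQ$. We take $0<\alpha<1$ and write $h_M=\sum_{v=1}^M1/v$ and $\bar\Phi=1-\Phi$.

**Definition 1** (Procedure $\mathrm{FS}(k,M)$). Let $1\le k\le M\le m$ and
$$\alpha_u=\frac{\alpha}{k}\cdot\frac{M-k+1}{M-\max(u,k)+1},\qquad u=1,\dots,M. \tag{1}$$

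1. For $u=1,2,\dots$, reject the hypothesis of rank $u$ if its $p$-value is at most $\alpha_u$, and accept it otherwise.
2. Stop after the $k$th acceptance or after rank $M$.

For $M=m$, these are the constants of Theorems 3.1 and 4.1 of Lynch et al. (2017). For $M<m$, their procedure is applied to the $M$ variables with the largest sums of squares. We do not truncate the constants at one, and we set $\alpha_u=\alpha_M$ for $u>M$.

We shall use their decomposition by the first false rejection. It remains valid when $H_i$ is tested at an arbitrary random level $\Lambda_i$. If $V>0$, the first rejected true hypothesis is $H_{i_l}$ for some $l\le k$. If its rank is $U$, at least $(U-k)_+$ false hypotheses have been rejected before it. Hence
$$Q\le\frac{v}{v+(U-k)_+},\qquad v=\min(m_0-l+1,\;M-U+1). \tag{2}$$
In particular,
$$Q\le\sum_{l\le k}\frac{\alpha_1}{\alpha_{U_{i_l}}}\,1\{P_{i_l}\le\Lambda_{i_l}\}. \tag{3}$$

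We next describe how a rank depends on a $p$-value. Let $s_i=1$ for one-sided tests, and let $s_i$ be the sign of $\langle X_i,e\rangle$ for two-sided tests. Write
$$s_iX_i=\|X_i\|(\cos\theta_i\,e+\sin\theta_i\,r_i),$$
where $r_i$ is a unit vector orthogonal to $e$. The angle $\theta_i$ lies in $(0,\pi)$ for one-sided tests and in $(0,\pi/2)$ for two-sided tests. Then $P_i=F(\theta_i)$, where $F$ is the distribution function with density proportional to $\sin^{n-2}\theta$ on the relevant interval. Define
$$e_i(\tau)=\cos\tau\,e+\sin\tau\,r_i,\qquad Y_j^i(t)=\|W_j+\delta_je_i(\theta_i-t)\|^2,\qquad U_i(t)=1+\#\{j:Y_j^i(t)>Y_i\}.$$
Thus $U_i(t)$ is the rank that $H_i$ would have if the direction $e$ were turned until its angle with $s_iX_i$ became $t$, with the noise held fixed. It depends on the unknown means, and $U_i(\theta_i)=U_i$.

**Lemma 2.1.** *Let $H_i$ be true, and let $\mathcal G_i$ be the $\sigma$-field generated by the functions $Y_1^i(\cdot),\dots,Y_m^i(\cdot)$.*

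*(i) Each function has the form $A_j+B_j\cos t+C_j\sin t$. It is the constant $Y_j$ if $H_j$ is true.*

*(ii) $P_i$ is uniform and independent of $\mathcal G_i$.*

*(iii) For two-sided tests, the joint law of these functions is unchanged when $t$ is replaced by $-t$ or by $\pi-t$.*

Since $\{i_l=i\}\in\mathcal G_i$, every $P_{i_l}$ is uniform. This consequence is the fact on which Kropf and Läuter's procedure rests. We also need the following variants of the dependency control inequalities of Blanchard and Roquain (2008).

**Lemma 2.2.** *(i) Let $P$ be uniform, let $\xi$ be any random variable with values in $[c,d]\subset(0,\infty)$, and let $w\ge0$ be non-increasing. Then*
$$\mathbb E[w(\xi)1\{P\le\xi\}]\le c\,w(c)+\int_c^dw(p)\,dp .$$
*(ii) If $0\le p_0<1$, $\beta>0$, and $\xi(\cdot)$ is a positive non-increasing function, then*
$$\int_{p_0}^1\frac{1\{p-p_0\le\beta\xi(p)\}}{\xi(p)}\,dp\le\beta .$$

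## 3 Conventional Fixed Sequence Procedures

In this section $k=1$. Let $\kappa=1.1996\ldots$ be the positive solution of $\kappa\tanh\kappa=1$.

### 3.1 Testing all variables

**Theorem 3.1.** *Consider $\mathrm{FS}(1,m)$, whose constants are $m\alpha/(m-u+1)$.*

*(i) For all $\alpha,m,n,\mu$ and $\Sigma$,*
$$\mathrm{FDR}\le\begin{cases}(1+\kappa)\,\alpha&\text{for one-sided tests},\\ (1+\kappa/2)\,\alpha&\text{for two-sided tests}.\end{cases}$$

*(ii) Neither constant can be lowered, even if the means are nonnegative and all variances are arbitrarily close to one.*

The proof uses the next lemma, which bounds the inflation in terms of the distance over which a rank can move.

**Lemma 3.1.** *Let $P$ be uniform, $a>0$ and $0<q<1$. For any random variable $x$ with values in $[x_-,x_+]\subset[0,1-q]$,*
$$\mathbb E\left[\frac q{q+x}\,1\Big\{P\le\frac a{1-x}\Big\}\right]\le a\left(1+\kappa\,\frac{x_+-x_-}{1-q}\right).$$

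*Proof of Theorem 3.1(i).* If $m_0=0$ or $m_0=m$, the FDR is $0$ or $\alpha$. Otherwise let $q=m_0/m$ and
$$\psi(p,x)=\frac q{q+x}\,1\Big\{p\le\frac\alpha{1-x}\Big\}.$$
By (2), $Q\le\psi\big(P_{i_1},(U_{i_1}-1)/m\big)$, and the second argument lies in $[0,1-q]$. Lemma 3.1 gives $\mathrm{FDR}\le(1+\kappa)\alpha$.

Now let the tests be two-sided, and put $x_i(t)=(U_i(t)-1)/m$. On $\{i_1=i\}$ this function takes values in $[0,1-q]$. By Lemma 2.1(ii),
$$\mathrm{FDR}\le\sum_{i:\,H_i\text{ true}}\mathbb E\left[1\{i_1=i\}\int_0^{\pi/2}\psi\big(F(t),x_i(t)\big)\,dF(t)\right].$$
By Lemma 2.1(iii), the right side is unchanged if $x_i(t)$ is replaced by $x_i(-t)$, $x_i(\pi-t)$ or $x_i(\pi+t)$. We average these four expressions, which involve $x_i$ on the four open quadrants of the circle.

For a quadrant $J$, let $N_J$ be the number of $j$ for which $1\{Y_j^i(t)>Y_i\}$ is not constant on $J$. The values of $x_i$ on $J$ lie in an interval of length at most $N_J/m$. By Lemma 3.1, the corresponding integral is at most $\alpha(1+\kappa N_J/m_1)$.

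Only false hypotheses contribute to $N_J$. A non-constant function $A+B\cos t+C\sin t$ takes the value $Y_i$ at most twice on the circle, so each false hypothesis contributes to at most two quadrants. Therefore $\sum_JN_J\le2m_1$, and the average of the four integrals is at most $\alpha(1+\kappa/2)$. This proves (i). Part (ii) is proved in the Appendix. ∎

**Remark 3.1.** In the extremal models a fraction $\exp(-2\kappa)\approx0.09$ of the hypotheses are true. Just enough false hypotheses move ahead of them to raise the critical value above their nearly common $p$-value. For two-sided tests, the count in the proof shows that this can happen on only half of the circle.

### 3.2 Testing after screening

When discoveries are few compared with $m$, the constants $m\alpha/(m-u+1)$ stay close to $\alpha$. It is then attractive to take $M$ much smaller than $m$. After such screening, no universal rescaling of $\alpha$ is sufficient.

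**Theorem 3.2.** *Consider $\mathrm{FS}(1,M)$.*

*(i) In every model, $\mathrm{FDR}\le h_M\alpha$.*

*(ii) Let $m\ge2M-1$ and $\alpha\le1/M$. The supremum of the FDR over $n,\mu,\Sigma$ equals $h_M\alpha$ for one-sided tests. It is at least $h_{\lceil M/2\rceil}\alpha$ for two-sided tests.*

*Proof of (i).* Put $\alpha_0=0$. By (3), $Q\le\alpha/\alpha_u$ when $\alpha_{u-1}<P_{i_1}\le\alpha_u$, and $Q=0$ when $P_{i_1}>\alpha_M$. Hence
$$\mathrm{FDR}\le\sum_{u=1}^M\frac{\alpha}{\alpha_u}(\alpha_u-\alpha_{u-1})=\alpha\Big(1+\sum_{u=2}^M\frac1{M-u+2}\Big)=h_M\alpha. \tag{4}$$
Part (ii) is proved in the Appendix. ∎

For example, one-sided testing of the 20 leading variables at $\alpha=0.05$ can have an FDR of about $0.18$.

### 3.3 Other critical constants

One might hope that constants growing more slowly than (1) would be valid and still improve on the FWER procedure. For one-sided tests this is impossible.

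**Theorem 3.3.** *Let $\alpha<1/2$ and $\alpha\le a_1\le\dots\le a_m\le1$, with $a_m>\alpha$. Perform one-sided tests in the sum of squares order with constants $a_u$, stopping at the first acceptance. Then $\mathrm{FDR}>\alpha$ for some $n$, some $\mu\ge0$ and some $\Sigma$.*

**Remark 3.2.** Two variables of equal variance already suffice for a visible violation. With $m=2$ and $\alpha=0.05$, the models in the proof give $\mathrm{FS}(1,2)$ a limiting FDR of about $0.061$.

## 4 Procedures that Allow More Acceptances

### 4.1 Arbitrary covariance

The inflation remains bounded for every $k$, and it becomes small when $k$ is large.

**Theorem 4.1.** *Consider $\mathrm{FS}(k,m)$.*

*(i) For one-sided or two-sided tests, in every model,*
$$\mathrm{FDR}\le\alpha\,\min\Big\{1+\kappa,\;\;1+\frac{\log k+8}{k}+\frac5{\sqrt m}\Big\}.$$

*(ii) For one-sided tests and every fixed $k$, there is a sequence of levels and models, with $m\to\infty$, along which*
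$$\liminf\frac{\mathrm{FDR}}\alpha\ge1+\frac{h_{k+1}-1}{k}.$$

*Proof of (i).* Put $a=\alpha/k$ and $N=m-k+1$. For $l\le m_0$, put
$$v_l=m_0-l+1,\qquad q_l=v_l/N,\qquad x_l=(U_{i_l}-k)_+/N .$$
The critical value of $H_{i_l}$ is $a/(1-x_l)$. If this hypothesis is tested, at least $Nx_l$ rejections precede it. Since $U_{i_l}\le m-v_l+1$, we have $x_l\le(1-q_l)_+$. Define
$$D_l=\frac{q_l}{q_l+x_l}\,1\Big\{P_{i_l}\le\frac a{1-x_l}\Big\}.$$
Then $\mathbb ED_l\le(1+\kappa)a$, by Lemma 3.1 if $q_l<1$ and because $x_l=0$ otherwise. By (2), $Q\le\sum_{l\le k}D_l$. This gives the first bound.

For the second, write $V=V'+V''$, where $V'$ counts the rejected $H_{i_l}$ with $l\le2k$. We read $0/0$ as $0$. If $V''>0$, more than $k$ of the first $2k$ true hypotheses are rejected. For each of these, $V''\le v_l$ and $R\ge Nx_l+V''$, so $V''/R\le D_l$. Consequently
$$\mathbb E\frac{V''}R\le\frac1k\sum_{l\le2k}\mathbb ED_l\le2(1+\kappa)a. \tag{5}$$

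To treat $V'$, fix $\beta>0$ and let $B=\{\min_{l\le k}P_{i_l}\le(1+\beta)a\}$, so that $\Pr(B)\le(1+\beta)\alpha$. Outside $B$, the first rejected true hypothesis has a critical value above $(1+\beta)a$, and so do all later ones. Write $\xi_l=1/(1-x_l)$. If $H_{i_l}$ is rejected and $B$ does not occur, then
$$1+\beta<\xi_l\le\frac N{v_l},\qquad \frac1R\le\frac1{Nx_l}=\frac1N\Big(1+\frac1{\xi_l-1}\Big).$$
Thus only those $l\le2k$ with $N/v_l>1+\beta$ contribute to $\mathbb E[1_{B^c}V'/R]$. By Lemma 2.2(i), applied to $a\max(\xi_l,1+\beta)$, each contributes at most
$$\frac aN\left[(1+\beta)\Big(1+\frac1\beta\Big)+\int_{1+\beta}^{N/v_l}\Big(1+\frac1{\xi-1}\Big)d\xi\right]\le\frac aN\left[\frac2\beta+\frac N{v_l}+\log\frac N{v_l}\right].$$
Here we used $1+\log(1/\beta)\le1/\beta$.

The contributing $v_l$ are distinct elements of $\{1,\dots,N\}$, and their number is at most $\min(2k,N)\le3kN/m$. Also $\sum_{v\le N}\log(N/v)\le N$. Summing and adding (5), we obtain
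$$\frac{\mathrm{FDR}}\alpha\le1+\beta+\frac6{m\beta}+\frac{h_{2k}+1+2(1+\kappa)}k .$$
Take $\beta=\sqrt{6/m}$ and use $h_{2k}\le1+\log(2k)$. This proves (i). Part (ii) is proved in the Appendix. ∎

**Remark 4.1.** The HIV analysis of Lynch et al. (2017) has $m=7680$ and, apart from $k=1$, uses $k\ge384$. Under normality, Theorem 4.1 bounds the FDR of their arbitrary-dependence procedure for these $k$ by $1.1\alpha$, however the genes are correlated.

### 4.2 A positive common factor

The next result covers the equicorrelated model in which Lynch et al. observed FDR control by simulation.

**Theorem 4.2.** *Let the tests be one-sided. Suppose that $\mu\ge0$ and $\Sigma=bb^T+\mathrm{diag}(\sigma_1^2,\dots,\sigma_m^2)$, with all $b_j\ge0$ and $\sigma_j>0$. Then $\mathrm{FS}(k,M)$ has $\mathrm{FDR}\le\alpha$ for all $k$, $M$ and $n$.*

**Remark 4.2.** The extremal models of Section 3 also have one common factor, but its loadings take both signs. The sign condition therefore cannot be dropped. For two-sided tests, positive loadings give no protection, because changing the sign of a column changes neither $Y_j$ nor $P_j$.

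## 5 A Procedure Valid for Every Covariance Matrix

The bounds above yield valid procedures when $\alpha$ is divided by the inflation factor. That lowers the first critical values, on which all later rejections depend. We now avoid this loss by counting predecessors more cautiously.

Fix $0<\varepsilon<1$, and put $\theta^*=F^{-1}(\varepsilon\alpha_1)$ and $\phi_i=(\theta_i-\theta^*)_+/2$. Define
$$\underline Y_{j|i}=Y_j-\max_{0\le\phi\le\phi_i}\big(\cos\phi\,\langle X_j,r_i\rangle-\sin\phi\,\langle X_j,e\rangle\big)^2,\qquad \widehat U_i=1+\#\{j:\underline Y_{j|i}>Y_i\}.$$
Thus $\underline Y_{j|i}$ is the sum of squares of $X_j$ with its component in one direction removed. We call $\widehat U_i$ the *secure rank* of $H_i$. It is a function of the data alone.

**Definition 2** (Secure rank procedure).

1. Take the hypotheses in the sum of squares order. With the constants (1), reject $H_i$ if
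$$P_i\le\Lambda_i=\varepsilon\alpha_1+(1-\varepsilon)\,\alpha_{\widehat U_i},$$
and accept it otherwise.
2. Stop after the $k$th acceptance or after rank $M$.

**Theorem 5.1.** *The following hold for one-sided or two-sided tests, all $n\ge2$, all $k\le M\le m$, and all $\mu$ and $\Sigma$.*

*(i) The secure rank procedure has $\mathrm{FDR}\le\alpha$.*

*(ii) It rejects every hypothesis among the first $M$ that is rejected by the Hommel–Kropf procedure, which for $k=1$ is the Kropf–Läuter procedure. If $k<M$, it makes further rejections with positive probability.*

*(iii) If $\hat\rho_{ij}$ is the sample correlation of $X_i$ and $X_j$, then*
$$\underline Y_{j|i}\ge(1-\hat\rho_{ij}^2)\cos^2\!\phi_i\;Y_j .$$

*Proof.* (i) Let $H_i$ be true. For $p>\varepsilon\alpha_1$, define
$$U_i^*(p)=\min\{U_i(t):\theta^*\le t\le F^{-1}(p)\}.$$
This function is $\mathcal G_i$-measurable and non-increasing in $p$. We claim that
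$$\widehat U_i\le U_i^*(P_i)\le U_i\qquad\text{whenever }P_i>\varepsilon\alpha_1. \tag{6}$$
The second inequality follows by taking $t=\theta_i$. For the first, let $\theta^*\le t\le\theta_i$ and $\phi=(\theta_i-t)/2$, so that $0\le\phi\le\phi_i$. With the unit vector $\nu=\cos\phi\,r_i-\sin\phi\,e$, we have $e_i(2\phi)-e=2\sin\phi\,\nu$. Hence, whatever the value of $\delta_j$,
$$Y_j^i(t)=\|X_j+2\delta_j\sin\phi\;\nu\|^2\ge Y_j-\langle X_j,\nu\rangle^2\ge\underline Y_{j|i}.$$
So $U_i(t)\ge\widehat U_i$ for all such $t$, which proves (6).

Put $\xi(p)=\alpha_{U_i^*(p)}$. By (6), Lemma 2.1(ii) and Lemma 2.2(ii),
$$\mathbb E\left[\frac{\alpha_1}{\alpha_{U_i}}1\{P_i\le\Lambda_i\}\,\middle|\,\mathcal G_i\right]\le\varepsilon\alpha_1+\alpha_1\int_{\varepsilon\alpha_1}^1\frac{1\{p-\varepsilon\alpha_1\le(1-\varepsilon)\xi(p)\}}{\xi(p)}\,dp\le\alpha_1 .$$
Since $\{i_l=i\}\in\mathcal G_i$, each term of (3) has expectation at most $\alpha_1=\alpha/k$. This proves (i).

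(ii) Every $\Lambda_i$ is at least $\alpha/k$. By induction on the rank, the new procedure has made no more acceptances than the Hommel–Kropf procedure for as long as the latter runs. It therefore tests and rejects whatever the latter rejects.

Suppose $k<M$. Choose $X_i$ with $\alpha_1<P_i<\varepsilon\alpha_1+(1-\varepsilon)\alpha_{k+1}$, choose $k$ other columns close to a large multiple of $e$, and choose the rest close to zero. Then the first $k$ hypotheses are rejected, $\widehat U_i=U_i=k+1$, and only the new procedure rejects $H_i$. Such data contain an open set, and $X$ has a positive density.

(iii) We have $\langle X_j,r_i\rangle^2=\hat\rho_{ij}^2\,(Y_j-\langle X_j,e\rangle^2)$. By the Cauchy–Schwarz inequality, the square subtracted in $\underline Y_{j|i}$ is at most $(\hat\rho_{ij}^2\cos^2\phi+\sin^2\phi)Y_j$. The claim follows because $\phi\le\phi_i<\pi/2$. ∎

**Remark 5.1.** Varying one null statistic while holding an independent quantity fixed is the idea behind conditional calibration (Fithian and Lei, 2022). There the other statistics can be computed along the path. Here the path $U_i(t)$ depends on unknown means. The proof only needs a monotone quantity to lie between two observable ones, as in (6).

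**Remark 5.2.** By part (iii), a weakly correlated predecessor is lost only if it is nearly tied with $H_i$, provided $\phi_i$ is small. For two-sided tests with $n=10$, $k=1$, $\alpha=0.05$, $\varepsilon=0.1$ and $P_i=0.1$, one has $\cos^2\phi_i\approx0.97$. For independent variables, $\mathbb E\hat\rho_{ij}^2=1/(n-1)$. When $\widehat U_i=U_i$, the procedure keeps the fraction $1-\varepsilon$ of the gain of (1) over $\alpha/k$.

## 6 Concluding Remarks

The sum of squares order and rank-dependent FDR constants are each valid under arbitrary correlation, but their combination is not. Its cost is a universal constant when all variables are tested, and a harmonic factor after screening. Secure ranks restore control in both cases without lowering any critical value below that of the FWER procedure.

Our upper bounds hold for every $n$. The lower bounds let $n\to\infty$ and use nearly singular covariance matrices, so they do not give the worst case at a fixed small sample size. We have not determined the exact constants for $k\ge2$, or whether some version of Theorem 3.3 holds for two-sided tests. Secure ranks can be conservative when variables are strongly correlated, and we have not studied their power numerically.

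## Appendix

### A.1 Proof of Lemma 2.1

Write $W_j=\gamma_jX_i+\eta_j$ with $\gamma_j=\Sigma_{ij}/\Sigma_{ii}$. The matrix with columns $\eta_j$ has independent, identically distributed centered normal rows and is independent of $X_i$. Let $f=e_i(\theta_i)=s_iX_i/\|X_i\|$ and $g=e_i(\theta_i-\pi/2)$. These vectors are orthonormal, and $e_i(\theta_i-t)=\cos t\,f+\sin t\,g$. Hence (i) holds with
$$A_j=\delta_j^2+\gamma_j^2Y_i+2\gamma_js_i\sqrt{Y_i}\,\langle\eta_j,f\rangle+\|\eta_j\|^2,$$
$$B_j=2\delta_j\big(\gamma_js_i\sqrt{Y_i}+\langle\eta_j,f\rangle\big),\qquad C_j=2\delta_j\langle\eta_j,g\rangle .$$

By rotation invariance, the conditional law of the array $(\langle\eta_j,f\rangle,\langle\eta_j,g\rangle,\|\eta_j\|^2)_{j\le m}$ given $X_i$ does not depend on $X_i$. Since $X_i$ is spherical, $\theta_i$ has distribution $F$ and is independent of $(Y_i,s_i)$. This proves (ii).

The law of the array is also unchanged when all its first entries, or all its second entries, change sign. Changing the second entries replaces $C$ by $-C$. For two-sided tests, $s_i$ is a symmetric sign independent of $Y_i$. Changing it together with the first entries replaces $B$ by $-B$ and fixes $A$ and $C$. This proves (iii). ∎

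### A.2 Proof of Lemma 2.2

For (i), integrate the inequality $w(\xi)1\{P\le\xi\}\le w(\max(P,c))1\{P\le d\}$.

For (ii), the indicator equals one on an interval $I$ that is empty or has left endpoint $p_0$. For $p'\in I$,
$$\int_{p_0}^{p'}\frac{dp}{\xi(p)}\le\frac{p'-p_0}{\xi(p')}\le\beta .$$
Let $p'$ increase to $\sup I$. ∎

### A.3 Proof of Lemma 3.1

Let $\omega(x)=q/\{(q+x)(1-x)^2\}$. By Lemma 2.2(i) with $\xi=a/(1-x)$, the expectation is at most $aG(x_-,x_+)$, where
$$G(x_-,x_+)=\frac q{(q+x_-)(1-x_-)}+\int_{x_-}^{x_+}\omega(x)\,dx .$$
Partial fractions give
$$G(x_-,x_+)=\frac q{1+q}\left[\frac1{q+x_-}+\frac1{1-x_+}+\int_{x_-}^{x_+}\frac{dx}{(q+x)(1-x)}\right].$$
For a fixed length $\Delta=x_+-x_-$, this is convex in $x_-$. It is also unchanged when the interval is reflected by $x\mapsto1-q-x$. It is therefore largest at $x_-=0$, where it equals
$$1+\Delta\int_0^1\omega(\Delta t)\,dt .$$
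The function $\omega$ is log-convex, so the last integral is convex in $\Delta\in[0,1-q]$. Its values at the endpoints are $1$ and $\Gamma(q)/(1-q)$, where
$$\Gamma(q)=\int_0^{1-q}\omega(x)\,dx=\frac{1-q}{1+q}+\frac{2q\log(1/q)}{(1+q)^2}.$$
With $q=\exp(-2y)$ we get $\Gamma=\tanh y+y\,\mathrm{sech}^2y$, whose derivative is $2(1-y\tanh y)\,\mathrm{sech}^2y$. Hence
$$\max_q\Gamma(q)=\Gamma(\exp(-2\kappa))=\kappa^{-1}+\kappa(1-\kappa^{-2})=\kappa. \tag{7}$$
Since $\kappa>1$, both endpoint values are at most $\kappa/(1-q)$. ∎

### A.4 Limit configurations

The lower bounds of Section 3 come from one construction. Fix real numbers $(\delta_j,c_j)$ for $j\le m$. Let $Z,\eta_1,\dots,\eta_m$ be independent $N_n(0,I)$ vectors, and put $z=\langle Z,e\rangle\sim N(0,1)$. For large $n$, define
$$X_j=\begin{cases}(1+c_j/n)^{1/2}Z+\eta_j/n,&\delta_j=0,\\[2pt] \delta_je-\{1+(2\delta_jc_j-\delta_j^2)/n\}^{1/2}Z+\eta_j/n,&\delta_j\ne0.\end{cases}$$
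This is a model of Section 2, and its variances tend to one. Call $Y_j-\|Z\|^2$ the *score* of $H_j$; the scores determine the order. Since $\|Z\|^2/n\to1$, the $t$-statistic and the score are, up to $o_P(1)$,
$$(z,\;c_j)\quad\text{if }\delta_j=0,\qquad\qquad\big(\delta_j-z,\;2\delta_j(c_j-z)\big)\quad\text{if }\delta_j\ne0. \tag{8}$$
For almost every $z$, no limiting $p$-value equals a critical constant, and ties occur only between hypotheses with identical parameters. Such ties do not affect $Q$. By bounded convergence, the FDR tends to the value computed from (8) with normal $p$-values.

We may afterwards let some $\delta_j\to+\infty$, again by bounded convergence. We call the result a *switch at $c_j$*. It is a false hypothesis with $p$-value $0$ that precedes all non-switches when $z<c_j$ and follows them when $z>c_j$. For two-sided tests, letting $\delta_j\to-\infty$ gives a *reversed switch*, which comes first when $z>c_j$ and last when $z<c_j$.

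In A.5 and A.6, $z_u$ is the normal critical value for level $\alpha_u$. That is, $\bar\Phi(z_u)=\alpha_u$ for one-sided tests and $\bar\Phi(z_u)=\alpha_u/2$ for two-sided tests, with $z_0=\infty$.

### A.5 Proof of Theorem 3.1(ii)

Fix $m_0\ge1$ and $m_1\ge2$, and let $m\alpha<1/2$. Give all true hypotheses score $0$. Take $m_1-1$ switches, at $z_1,\dots,z_{m_1-1}$. Give the remaining false hypothesis, $H^*$, the parameters $(\delta,c)=(z_1,0)$.

Suppose $z_{j+1}<z<z_j$ with $0\le j\le m_1-1$. Exactly $j$ switches come first and are rejected. The true hypotheses follow, and all are rejected. Next comes $H^*$, with statistic $z_1-z$. If it is accepted, then $Q=m_0/(m_0+j)$.

Let $\alpha\to0$. The ratio $\alpha_{m_1}/\alpha_1$ is fixed, so $z_1-z_{m_1}\to0$. Conditionally on $z>z_{m_1}$, therefore, $z_1-z\to0$ in probability. The critical value of $H^*$ is at most $m\alpha\to0$, so $H^*$ is accepted with conditional probability tending to one. For one-sided tests this gives $\liminf\mathrm{FDR}/\alpha\ge D$, where
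$$D=1+\sum_{j=1}^{m_1-1}\frac{m_0}{m_0+j}\Big(\frac m{m-j}-\frac m{m-j+1}\Big).$$

For two-sided tests the same events contribute $D/2$. In addition, if $z<-z_{m_1+1}$, all false hypotheses come first, the statistic of $H^*$ exceeds $z_1$, and all $m$ hypotheses are rejected. This event contributes $(m_0/m)\,\alpha_{m_1+1}/2=\alpha/2$ to the FDR. Hence $\liminf\mathrm{FDR}/\alpha\ge(D+1)/2$.

Finally let $m\to\infty$ with $m_0/m\to q=\exp(-2\kappa)$. The sum in $D$ is a Riemann sum for $\Gamma(q)$, so $D\to1+\kappa$ by (7). ∎

### A.6 Proof of Theorem 3.2(ii)

For one-sided tests, take switches at $z_1,\dots,z_{M-1}$. Let the other hypotheses, at least $M$ in number, be true with score $0$. If $z_u<z<z_{u-1}$, true hypotheses occupy ranks $u,\dots,M$, and all $M$ tested hypotheses are rejected. Then $Q=(M-u+1)/M=\alpha/\alpha_u$, so equality holds in (4).

For two-sided tests, write $M-1=a+b$ with integers $a,b\ge\lfloor(M-1)/2\rfloor$. Use instead $a$ switches at $z_{b+1},\dots,z_{M-1}$ and $b$ reversed switches at $-z_{a+1},\dots,-z_{M-1}$. The first true hypothesis has rank $b+1$ if $z>z_{b+1}$. It has rank $u$ if $z_u<z<z_{u-1}$ with $b+2\le u\le M$. In each case all tested hypotheses are rejected. So $\{z>0\}$ contributes
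$$\frac\alpha2\Big(1+\sum_{u=b+2}^M\frac1{M-u+2}\Big)=\frac\alpha2\,h_{a+1}.$$
By symmetry, $\{z<0\}$ contributes $\alpha h_{b+1}/2$. Both $a+1$ and $b+1$ are at least $\lceil M/2\rceil$. ∎

### A.7 Proof of Theorem 3.3

Let $u$ be the first index with $a_u>\alpha$. If $u=1$, the FDR under the global null is $a_1>\alpha$.

Otherwise define $c>0$ and $0<d\le\infty$ by $\bar\Phi(c)=\alpha$ and $\bar\Phi(c-d)=a_u$. In (8), take one true hypothesis with score $0$ and $u-1$ false hypotheses with parameters $(2c,c)$. Let the remaining hypotheses be true, and send their scores to $-\infty$.

If $c-d<z<c$, the false hypotheses come first. Their statistics are $2c-z>c$, so they are rejected, and so is the true hypothesis of rank $u$. If $z>c$, the true hypothesis comes first and is rejected. In both cases $Q\ge1/u$.

When $z>c$, the hypothesis of rank two has statistic $2c-z<c$. If $u\ge3$, it is accepted and $Q=1$. The limiting FDR is then at least $\alpha+(a_u-\alpha)/u>\alpha$. If $u=2$, it is accepted when $z>c+d$. The limiting FDR is then at least
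$$\tfrac12\{\bar\Phi(c-d)+\bar\Phi(c+d)\}>\bar\Phi(c)=\alpha,$$
because the normal density is larger at $c-x$ than at $c+x$ for $x>0$. In either case the FDR exceeds $\alpha$ in a sufficiently close approximating model. ∎

### A.8 Proof of Theorem 4.1(ii)

Let the true hypotheses have independent $N_n(0,I)$ columns $Z_1,\dots,Z_{k+1}$, and put $\bar Z=(k+1)^{-1/2}\sum_lZ_l$. For $t>0$, let each false hypothesis have the column
$$X_j=2^{-1/2}\Big\{\Big(\sqrt n+\frac{2t}{\sqrt{k+1}}\Big)e-\bar Z\Big\}+\eta_j/n,$$
with independent $\eta_j\sim N_n(0,I)$.

Let $n\to\infty$. The false $p$-values tend to $0$, and the true $t$-statistics tend to independent standard normal variables $T_l$. The quantities $(Y_j-n)/\sqrt n$ tend jointly to $\zeta_l$ for the true hypotheses and to
$$\zeta_0+\frac{2t-\sum_lT_l}{\sqrt{k+1}} \tag{9}$$
for the false ones. Here $\zeta=(\zeta_0,\dots,\zeta_{k+1})$ is a centered normal vector whose law does not depend on $t$. It is independent of the $T_l$, because sample means and sample covariances are independent. As in A.4, the FDR converges to its value in this limit. Relabel the true hypotheses so that $\zeta_1>\dots>\zeta_{k+1}$. The $T_l$ remain independent standard normal variables, independent of $\zeta$.

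Put $a=\bar\Phi(3t)$, $\alpha=ka$, $N=\lceil\bar\Phi(t)/a\rceil$ and $m=N+k-1$, and let $t\to\infty$. For $l\le k$, let $K_l$ be the event that all $|\zeta_j|$, and all $|T_{l'}|$ with $l'\ne l$, are at most $\sqrt t$. It is independent of $T_l$, and its probability tends to one. All critical values are at most $aN\le2\bar\Phi(t)$. So for large $t$, no true hypothesis other than the $l$th can be rejected on $K_l$. Consider two events.

- On $K_l\cap\{T_l>3t\}$, the false hypotheses come last by (9). The $l$th true hypothesis is rejected, the other $k$ are accepted, and $Q=1$. This event has probability $(1+o(1))a$.
- On $K_l\cap\{\bar\Phi(T_l)\le aN/(k+2-l),\;T_l<3t/2\}$, the false hypotheses come first. The $l$th true hypothesis has critical value $aN/(k+2-l)$ and is rejected, so $Q\ge1/m$. This event has probability $(1+o(1))aN/(k+2-l)$.

For large $t$ these $2k$ events are disjoint, and $N/m\to1$. Therefore $\mathrm{FDR}\ge(1+o(1))\,a\,(k+h_{k+1}-1)$. ∎

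### A.9 Proof of Theorem 4.2

Write $X_j=\delta_je+b_jZ+\sigma_j\eta_j$ with independent $N_n(0,I)$ vectors $Z,\eta_1,\dots,\eta_m$. Fix a true $H_i$, and put $f=X_i/\|X_i\|$ and $g=Z/\|Z\|$. Let $\mathcal F$ be generated by $\|Z\|$ and the sums of squares of all true hypotheses.

Given $Z$, the columns are independent, and $Y_j/\sigma_j^2$ is noncentral chi-squared with noncentrality
$$\big(\delta_j^2+b_j^2\|Z\|^2+2\delta_jb_j\|Z\|\langle e,g\rangle\big)/\sigma_j^2 .$$
This has two consequences. First, given $(\mathcal F,f,g)$, the law of $U_i$ depends only on $\mathcal F$ and $\langle e,g\rangle$, and it is stochastically non-decreasing in $\langle e,g\rangle$. Second, the law of a true $Y_j$ does not involve $g$. So, given $\mathcal F$, the pair $(f,g)$ has a density on the product of the unit spheres proportional to $\exp(c\langle f,g\rangle)$, where $c=b_i\|Z\|\|X_i\|/\sigma_i^2\ge0$.

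Let $p_f$ be the conditional density of $g$ given $f$. Take distinct $f,f'$ with $\langle e,f\rangle\ge\langle e,f'\rangle$, and let $g\mapsto g'$ be the reflection that exchanges them. On the hemisphere $S=\{g:\langle g,f-f'\rangle>0\}$ we have $p_f(g)\ge p_{f'}(g)$ and $\langle e,g\rangle\ge\langle e,g'\rangle$. For every bounded non-decreasing $\chi$, therefore,
$$\int\chi(\langle e,g\rangle)(p_f-p_{f'})(g)\,dg=\int_S\{\chi(\langle e,g\rangle)-\chi(\langle e,g'\rangle)\}(p_f-p_{f'})(g)\,dg\ge0 .$$

It follows that, given $\mathcal F$, the $p$-value $P_i$ is uniform and $U_i$ is stochastically non-increasing in $P_i$. Using conditional quantiles, represent $U_i$ as a function of $P_i$ and an independent uniform variable that is non-increasing in $P_i$. Lemma 2.2(ii) with $p_0=0$ and $\beta=1$ then gives
$$\mathbb E\big[1\{P_i\le\alpha_{U_i}\}/\alpha_{U_i}\,\big|\,\mathcal F\big]\le1 .$$
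Since $\{i_l=i\}\in\mathcal F$, inequality (3) yields $\mathrm{FDR}\le k\alpha_1=\alpha$. ∎
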